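# All Markov Boundaries under Nested Interchangeability, with an Optimal Number of Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find every Markov boundary of a forecasting target among $N$ time series. The ChronoEpilogi algorithm does this under Composition and Interchangeability, which requires the boundaries to form a Cartesian product of $s$ classes of single series. Its equivalence phase alone uses about $Ns$ conditional independence tests. We remove Composition, and we weaken Interchangeability to allow substitutions between groups of any size and rules of the form "any $k$ of these groups", nested to any depth. We give a deterministic, sound and complete algorithm that returns all boundaries as a tree of linear size. It uses $O(R(\log N+d))$ tests, where $R$ series occur in some boundary and $d$ is the largest number of groups in a rule other than "one of" or "all of". If each test may concern only one series, the bound gains an additive $N$. Both bounds are optimal, even for randomized algorithms under Composition. In the product case the same algorithm uses $O(N\log 2s)$ tests. As a consequence, monotone read-once formulas can be learned with $\Theta(n\log n)$ membership queries, improving the $O(n^2)$ bound of Angluin, Hellerstein and Karpinski.

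## 1 Introduction

A **Markov boundary** of a target is a minimal set of series whose past carries all the available information about the target's next value. Duplicated sensors, derived signals and conservation laws can produce exponentially many boundaries. An analyst who wants to know which measurements can replace which others therefore needs a short description of all boundaries, obtained without testing them one at a time.

Vareille, Linardi, Tsamardinos and Christophides [VLTC24] provide such a description when series replace one another individually. Their main result, Theorem 3.1, states that the algorithm ChronoEpilogi-FBE is sound and complete under Composition, Interchangeability and perfect tests. Interchangeability excludes common situations. A signal may be replaceable by its positive and negative parts together. Any two of two inflows and their total may suffice. For equivalences between groups, [VLTC24, Appendix A.2] suggests testing pairs of series and observes that the unrestricted problem needs exponential search.

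We show that neither the size of the groups nor the depth of their nesting is an obstacle. Our result strengthens that theorem in three ways.

1. **Fewer assumptions.** Composition is not needed, and Interchangeability is replaced by the strictly weaker *Nested Interchangeability*.
2. **Fewer tests.** On product families, $O(N\log 2s)$ tests suffice in place of order $Ns$. Arbitrarily nested group substitutions need $O(N\log N)$ tests, whatever the sizes of the boundaries.
3. **Matching lower bounds.** Our test counts are optimal up to absolute constants.

The algorithm alternates between minimal sets that suffice for prediction and minimal sets whose loss prevents it. Each relevant series takes part in at most two recursive calls, which accounts for the near-linear cost.

## 2 Preliminaries

Let $V$ be a set of $N\ge2$ candidate series of a stationary process. We identify each series with its last $L$ values before time $t$, and write $T$ for the target at time $t$. A set $S\subseteq V$ is a *blanket* if $T\perp V\setminus S\mid S$. A *Markov boundary* is an inclusion-minimal blanket, and $\mathcal M$ is the family of boundaries. We write $S+x$ and $S-x$ for adding and removing one element. Logarithms are in base 2.

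A *set test* decides $T\perp A\mid S$ for disjoint $A,S\subseteq V$. A *single-series test*, the kind used by FBE, has $|A|=1$. As in [VLTC24], tests are assumed perfect. We exclude the case $\mathcal M=\{\emptyset\}$, which the search for a first boundary detects.

*Composition* is the property that $A\perp C\mid Z$ and $B\perp C\mid Z$ imply $A\cup B\perp C\mid Z$. *Interchangeability*, as explained in [VLTC24, Appendix A.2], means that there are $s$ disjoint classes of series and that the boundaries are the sets consisting of one series from each class.

**Definition 2.1 (Quota tree).** A *quota tree* is a rooted tree whose leaves are distinct series. Each internal node has $a\ge2$ children and a *quota* $k\in\{1,\dots,a\}$. It is an OR node if $k=1$, an AND node if $k=a$, and a *proper* node otherwise. The *width* of the tree is the largest number of children of a proper node, or $0$ if there is none.

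A *selection* is a set of leaves obtained by choosing the root and then exactly $k$ children of every chosen node of quota $k$.

**Assumption 2.1 (Nested Interchangeability).** The Markov boundaries are the selections of some quota tree.

The tree is unknown. We write $R$ for its number of leaves and $d$ for its width. AND and OR nodes may have any number of children without affecting $d$. Interchangeability is the special case of an AND of ORs of leaves, which has $d=0$.

**Example 2.1 (Groups).** Let $Z,\varepsilon$ be independent Gaussian white noises, and let $T_t=Z_{t-1}+\varepsilon_t$. Take as candidates $Z$ and its positive and negative parts $Z^+,Z^-$. The boundaries are $\{Z\}$ and $\{Z^+,Z^-\}$. This situation is excluded in [VLTC24, Appendix A.2]. Its tree is $\mathrm{OR}(Z,\mathrm{AND}(Z^+,Z^-))$.

**Example 2.2 (Quotas).** Let $X^1,X^2,\varepsilon$ be independent Gaussian white noises. Put $X^3=X^1+X^2$ and $T_t=X^1_{t-1}+2X^2_{t-1}+\varepsilon_t$. The boundaries are the three pairs, so the tree has one internal node, of quota 2.

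This example also explains why we read Interchangeability as a product condition. It satisfies Composition and the weaker exchange formula displayed as Assumption 2.2 in [VLTC24]. However, FBE puts the unselected series in both of its classes. Its output then includes that series alone, which is not a blanket.

Width zero has an intrinsic description. By Gurvich's characterization of read-once functions (see [KLN+93]), $\mathcal M$ has a tree of width zero exactly when every boundary shares just one series with every minimal set that meets all boundaries. Our proofs do not use this fact.

**Boolean notation.** A set *satisfies* a leaf if it contains it. It satisfies a node of quota $k$ if it satisfies at least $k$ of its children. A tree with leaves in a ground set $W$ thus computes a monotone function $F:2^W\to\{0,1\}$. Its selections are the minimal sets with $F=1$.

A *cut* is a minimal set $C$ with $F(W\setminus C)=0$. The *dual* $F^*(S)=1-F(W\setminus S)$ is computed by the same tree with each quota $k$ replaced by $a-k+1$. Duality preserves width and exchanges cuts with selections.

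Supersets of blankets are blankets (Lemma A.1). Under Assumption 2.1 we therefore have $F(S)=1$ exactly when $S$ is a blanket, so one set test evaluates $F$.

## 3 The BoundaryTree Algorithm

We take the unknown tree to be *reduced*: no AND node has an AND child and no OR node has an OR child. Merging such nodes changes neither $F$ nor the width.

Fix a selection $M$. The *scope* $I_v$ of a node $v$ is the set of elements of $M$ at or below it. The node is *active* if its scope is nonempty. An active node of quota $k$ has exactly $k$ active children. The rest of the tree splits into *reserves*:

- at an active proper node, each inactive child, with its subtree, is one reserve;
- at an active OR node, the OR of all inactive children is one reserve.

An active AND node has no reserve. For a reserve $g$ attached at $v$, put $I_g=I_v$.

The routine EXPAND first finds one cut of every reserve. These cuts act as switches that turn reserves on and off. Using the switches, it reconstructs the active part of the tree. Finally it recurses on the dual of each reserve, for which the known cut is already a selection.

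**Algorithm 1** BoundaryTree

```
Require: series V, target T; F(S) = 1 iff S is a blanket
1: M ← a minimal subset of V with F(M) = 1                 ▷ Lemma A.2
2: return EXPAND(F, V, M)
```

**Algorithm 2** EXPAND

```
Require: function F on subsets of W, selection M = {x_1, ..., x_p}
 1: D ← ∅
 2: for i = 1, ..., p do
 3:     D_i ← a minimal E ⊆ W \ (M ∪ D) such that
              F(W \ ({x_i} ∪ D ∪ E)) = 0                   ▷ Lemma A.2
 4:     D ← D ∪ D_i
 5: if D = ∅ then return the AND of M (a leaf if p = 1)
 6: for all y ∈ D, find the scope of y's reserve           ▷ Lemma B.3
 7: find the active nodes, their quotas, their reserves g,
    and the part C_g of D that lies in each g              ▷ Lemma B.4
 8: for each reserve g do
 9:     choose x ∈ I_g;  W_g ← (W \ (M ∪ D)) ∪ C_g
10:     define G(S) = 1 − F((M − x) ∪ (W_g \ S)) for S ⊆ W_g
11:     attach the dual of EXPAND(G, W_g, C_g) in place of g
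12: return the resulting tree
```

**Complexity analysis.** Apart from its recursive calls, EXPAND uses $O((|M|+|D|)(\log N+d))$ evaluations. Each leaf belongs to $M$ in one call and to $D$ in at most one call. This leads to the following guarantees, proved in Appendix B. All implicit constants are absolute.

**Theorem 3.1 (Soundness and completeness).** *Assume Nested Interchangeability and perfect tests. BoundaryTree returns a quota tree whose selections are exactly the Markov boundaries of $T$. It is deterministic, runs in time polynomial in $N$ apart from the tests, and needs no prior information about the tree. Moreover:*

1. *It uses $O(R(\log N+d))$ set tests.*
2. *It can be implemented with $N+O(R(\log N+d))$ single-series tests.*
3. *Under Interchangeability with $s$ classes, either implementation uses $O(N\log 2s)$ tests.*

**Theorem 3.2 (Optimality).** *Let $2\le R\le N$ and $0\le d\le R$. Consider stationary processes that satisfy Composition, and Nested Interchangeability with at most $R$ leaves and width at most $d$. Suppose that an algorithm identifies $\mathcal M$ with probability at least $2/3$ on each of them.*

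1. *It needs $\Omega(R(\log N+d))$ tests in the worst case, even if it may test any conditional independence between disjoint subsets of $V\cup\{T\}$.*
2. *If it uses only single-series tests, it needs $\Omega(N+R(\log N+d))$ tests.*

*With the same success probability, $\Omega(N\log s)$ tests are necessary under Composition and Interchangeability with $2\le s\le N/2$ classes.*

The algorithm and the first lower bound depend only on evaluations of $F$. They therefore also apply to exact learning. Taking $R=N=n$, with $d=0$ or $d=n$, gives the following.

**Corollary 3.3.** *The deterministic and randomized membership-query complexities of learning monotone read-once formulas on $n$ variables are $\Theta(n\log n)$ for AND and OR gates, and $\Theta(n^2)$ for arbitrary unweighted threshold gates.*

The returned tree also gives the classification of series used in [VLTC24]. A series is irreplaceable exactly when it is a leaf all of whose ancestors are AND nodes. The other leaves are replaceable, and series outside the tree belong to no boundary.

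## 4 Related work

**Multiple Markov boundaries.** KIAMB [PNBT07] samples boundaries under Composition. TIE* [SLLA13] and TMFBS [BT21] list them, with test bounds reported in [VLTC24] as $O(sN^s)$ and $O(N^s)$ for boundaries of size at most $s$. ChronoEpilogi avoids listing by returning a product of classes. We retain a compact output for a much larger family of distributions. General algorithms for hidden hypergraphs [AC06, ABM14] also apply to blanket tests, but their bounds grow at least linearly with the number of boundaries, which can be exponential here.

**Read-once formulas.** Quota trees are the read-once threshold formulas of learning theory, and their polynomial learnability is known. The closest earlier result is that of Angluin, Hellerstein and Karpinski [AHK93], who learn monotone read-once AND/OR formulas with $O(n^2)$ membership queries. Using minimal true sets together with cuts is central to their method as well. Bshouty, Hancock, Hellerstein and Karpinski [BHHK94] learn read-once threshold formulas with polynomially many membership queries. Coullard and Hellerstein [CH96] extend the AND/OR case in another direction, to binary matroid ports.

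Near-linear bounds are known for special cases of depth two. For example, an OR of disjoint ANDs can be learned with $O(n\log^5 n)$ queries in polylogarithmically many rounds [BHW22]. We know of no earlier subquadratic bound for unrestricted depth, and of no earlier tight bound in terms of the width.

**Borrowed tools.** Lemma A.2 is the standard divide-and-conquer search for a minimal set; see [Jun04, ABM14]. The sorting problem in Lemma B.3 resembles matching nuts and bolts [ABF+94], with ties and group queries. The processes used in our lower bounds adapt the secret-sharing construction of Ito, Saito and Nishizeki [ISN87].

## 5 Conclusions

All Markov boundaries can be recovered in compact form, without Composition, when groups of series replace one another in a nested pattern. The optimal number of set tests is $\Theta(R(\log N+d))$, regardless of the number of boundaries, their sizes and the depth of nesting.

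Like the theorem they extend, our results assume perfect tests and do not check the structural assumption from data. Our conditioning sets may contain almost all series, whereas those in FBE's equivalence phase have size $s$. A smaller test count therefore need not mean a smaller sample size, and we make no empirical claim. We leave open whether near-linear bounds hold when nodes may compute arbitrary monotone rules of bounded arity.

## A Additional information on preliminaries

**Lemma A.1 (Blankets).** *For disjoint $S,A\subseteq V$, the set $S$ is a blanket if and only if $S\cup A$ is a blanket and $T\perp A\mid S$. If $S\cup A$ is known to be a blanket, at most $|A|$ single-series tests decide whether $S$ is one.*

*Proof.* Put $B=V\setminus(S\cup A)$. Decomposition, weak union and contraction hold in every distribution [Pea88], and together they give
$$T\perp A\cup B\mid S\iff T\perp A\mid S\ \text{ and }\ T\perp B\mid S\cup A.$$
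This is the first claim. For the second, remove the elements of $A$ from $S\cup A$ one at a time. While the current set is a blanket, one test decides whether the next set is. If some intermediate set is not a blanket, neither is its subset $S$. □

**Lemma A.2 (Minimal sets).** *Let $P$ be a monotone increasing predicate on subsets of $U$, with $P(U)$ true. A minimal true set $S$ can be found with $O(1+k\log(2|U|/k))$ evaluations, where $k=|S|$. For $k=0$ the bound is $O(1)$.*

*Proof.* Arrange $U$ in a balanced binary tree of blocks, and start with the current set $U$ at the root. On visiting a block, delete it from the current set if $P$ remains true. Otherwise visit its two halves in turn, or keep it if it is a singleton.

The final set $S$ is true. It is minimal because each of its elements failed to be deleted from a superset of $S$. Every block whose deletion failed meets $S$, since otherwise $S$ would lie in a false set. Hence at most $\min(2^j,k)$ deletions fail at depth $j$. Summing over the depths proves the bound, because every visited block other than the root has a parent whose deletion failed. □

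## B Theorems and proofs

Lemmas B.1–B.4 concern one call of EXPAND. In this call, $F$ has a reduced tree of width at most $d$, with leaves in $W$, and $M=\{x_1,\dots,x_p\}$ is a selection. Since the quota of an active node equals its number of active children, we have the following rule.

> (∗) An active internal node is satisfied exactly when its number of unsatisfied active children is at most its number of satisfied reserves.

### B.1 Finding the switches

**Lemma B.1 (Cuts of reserves).** *For $x\in M$ and $S\subseteq W\setminus M$,*
$$F((M-x)\cup S)=1\iff S\text{ satisfies some reserve }g\text{ with }x\in I_g. \tag{1}$$
*After lines 1–4, $D$ is a disjoint union of one cut $C_g$ of each reserve $g$. Moreover, $C_g\subseteq D_i$, where $x_i$ is the first element of $I_g$. These lines use $O(p+|D|\log N)$ evaluations.*

*Proof.* The set $M-x$ satisfies every active node off the path from $x$ to the root. By (∗), an internal node on that path is satisfied exactly when its child on the path, or one of its reserves, is satisfied. This proves (1).

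For the second claim, use induction on $i$. By (1), the condition in line 3 says that removing $D\cup E$ leaves every reserve with $x_i\in I_g$ unsatisfied. This condition is increasing in $E$ and holds for the largest permitted $E$.

A reserve whose scope contains an earlier element already has a cut in $D$. The remaining reserves with $x_i\in I_g$ have no leaf in $D$, and their leaf sets are pairwise disjoint. A minimal $E$ therefore consists of exactly one cut of each of them. Lemma A.2 gives the cost. □

For $y\in D$, let $v(y)$ be the node at which the reserve containing $y$ is attached, and put $I_y=I_{v(y)}$. For $A\subseteq M$ and $B\subseteq D$, define the *probe*
$$\Phi(A,B)=F\big((W\setminus(A\cup D))\cup B\big).$$

**Lemma B.2 (Probes).**

1. *$\Phi(\{x\},B)=1$ exactly when $x\in I_y$ for some $y\in B$.*
2. *Suppose $B\ne\emptyset$ and $v(y)=v$ for all $y\in B$. Then $\Phi(A,B)=1$ exactly when $A\subseteq I_v$ and the number of active children of $v$ whose scopes meet $A$ is at most the number of reserves that meet $B$.*

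*Proof.* The probed set contains all leaves of a reserve $g$ except those in $C_g\setminus B$. Since $C_g$ is a cut, and cuts are minimal, $g$ is satisfied exactly when $B$ meets $C_g$. Part 1 now follows from (1).

In part 2, only $v$ has satisfied reserves. If $A$ contains an element outside $I_v$, then (∗) shows that all ancestors of that element are unsatisfied, including the root. Otherwise the root is satisfied exactly when $v$ is. An active child of $v$ is unsatisfied exactly when its scope meets $A$. Applying (∗) at $v$ finishes the proof. □

### B.2 Reconstructing the active tree

Testing every pair $(x,y)$ would determine all scopes at cost $p|D|$. The next lemma avoids this quadratic cost. We use the fact that two scopes are always nested or disjoint.

**Lemma B.3 (Scopes).** *All sets $I_y$, for $y\in D$, can be determined with $O((p+|D|)\log N)$ probes.*

*Proof.* We first split the problem into disjoint subproblems, and then solve each of them with a stack.

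*Step 1: splitting.* For each $j$, let $\pi(j)$ be the largest $i<j$ such that $x_j\in I_y$ for some $y\in D_i$. Put $\pi(j)=0$ if there is no such $i$. By Lemma B.2(1), binary search with the probes
$$\Phi(\{x_j\},D_i\cup\dots\cup D_{j-1})$$
finds $\pi(j)$ at cost $O(\log 2p)$. For $i\ge1$, put $X_i=\{x_j:\pi(j)=i\}$. These sets are pairwise disjoint.

We claim that it suffices to decide whether $x\in I_y$ for the pairs $(x,y)\in X_i\times D_i$. Fix $y\in D_i$. By Lemma B.1, $x_i$ is the first element of $I_y$. For $j>i$ there are three cases.

- If $\pi(j)<i$, then $x_j\notin I_y$.
- If $\pi(j)=i$, then $(x_j,y)\in X_i\times D_i$.
- If $\pi(j)=h>i$, then $x_j\in I_y$ if and only if $x_h\in I_y$.

To verify the last case, choose $y'\in D_h$ with $x_j\in I_{y'}$. This scope contains $x_h$ and does not contain $x_i$. Thus $I_y\not\subseteq I_{y'}$, so $I_y$ either contains $I_{y'}$ or is disjoint from it. The claim follows by induction on $j$.

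*Step 2: levels.* Fix $i$ with $X_i\ne\emptyset$; the other indices need no further work. Let $x_i=u_0,u_1,u_2,\dots$ be the path from $x_i$ to the root. For $y\in D_i$, define its level $\lambda(y)$ by $v(y)=u_{\lambda(y)}$. For $x\in X_i$, let $\lambda(x)$ be the least $h$ with $x\in I_{u_h}$. Then
$$x\in I_y\iff\lambda(x)\le\lambda(y).$$
For $A\subseteq X_i$ and $B\subseteq D_i$, Lemma B.2 gives
$$\Phi(\{x\},B)=1\iff\text{some }y\in B\text{ has }\lambda(y)\ge\lambda(x), \tag{2}$$
$$\Phi(A+x_i,\{y\})=0\iff\text{some }x\in A\text{ has }\lambda(x)\ge\lambda(y). \tag{3}$$
For (3), note that the probe equals 1 exactly when $A$ lies in the scope of the child of $v(y)$ that contains $x_i$. That child is $u_{\lambda(y)-1}$.

Call $X_i$ and $D_i$ the two *sides*. Given an element $z$ and a subset of the opposite side, one probe decides whether the subset contains an element of level at least $\lambda(z)$. If it does, repeated halving finds one with $O(\log N)$ probes.

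*Step 3: the stack.* Start with an empty stack and with all elements of $X_i\cup D_i$ unvisited. An element becomes visited when it is pushed. Repeat the following until every element has been popped.

- If the stack is empty, push any unvisited element.
- Otherwise let $z$ be its top. Search the unvisited elements of the opposite side for a $z'$ with $\lambda(z')\ge\lambda(z)$. If one is found, push it, and use one more probe to record whether $\lambda(z')=\lambda(z)$. If none exists, pop $z$.

Levels are nondecreasing from the bottom of the stack to the top. When $z$ is popped, every unvisited element of the opposite side has strictly smaller level. An element still on the stack has the same level as $z$ exactly when all recorded steps between them are equalities; otherwise its level is smaller. Thus the comparison between any $x\in X_i$ and any $y\in D_i$ is known when the first of the two is popped.

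Each element is pushed once and popped once, so the cost is $O((|X_i|+|D_i|)\log N)$. Summing over $i$ proves the lemma. □

**Lemma B.4 (Active tree).** *Given the sets $I_y$, a further $O((p+|D|)(1+d))$ probes determine the active part of the tree, its quotas, the reserves attached at each node, and the cuts $C_g$.*

*Proof.* The active nodes with a common scope $I$ form a path. Its lowest node is a leaf or has at least two active children. Every higher node has one active child, so it is an OR node. Since the tree is reduced, there is at most one higher node.

Consequently, if $I_y=I$, then $v(y)$ is either the unique OR node of scope $I$ or the unique proper node of scope $I$. By Lemma B.2(2),
$$\Phi(I,\{y\})=1\iff v(y)\text{ is an OR node}. \tag{4}$$
One probe for each $y$ therefore partitions $D$ according to $v(y)$. An OR node has one reserve, so its cut is now known.

Let $\mathcal L$ consist of the distinct sets $I_y$ and all singletons of $M$. Its members are nonempty and pairwise nested or disjoint, so $|\mathcal L|\le2p$. The *parts* of a nonsingleton $I\in\mathcal L$ are the maximal members of $\mathcal L$ properly contained in $I$. They partition $I$, and each member of $\mathcal L$ is a part of at most one set. Choose a representative element in each part.

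Consider an active proper node $v$, and fix $y$ with $v(y)=v$. Each part of $I_v$ is the scope of a strict descendant of $v$, so it lies under one active child. By Lemma B.2(2), representatives $x,x'$ lie under the same child exactly when
$$\Phi(\{x,x'\},\{y\})=1.$$
Compare each representative with one representative of each child found so far. This takes at most $d$ probes per part. It determines the scopes of the active children, and their number is the quota of $v$.

Next fix $x,x'$ under different active children of $v$. Elements $y,y'$ with $v(y)=v(y')=v$ lie in different reserves exactly when
$$\Phi(\{x,x'\},\{y,y'\})=1.$$
The same comparison procedure separates the cuts of these reserves with at most $d$ probes per element.

We now know the scope of every active node. Leaves have singleton scopes. OR nodes and proper nodes have reserves, so their scopes are among the $I_y$. An AND node is the root, a child of an OR node with the same scope, or a child of a proper node.

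For each scope we also know whether it carries an OR node and whether its lowest node is proper. A lowest node that is not proper is a leaf if the scope is a singleton, and an AND node otherwise. Inclusion between scopes now determines the active tree. The total cost is at most $|D|+2pd+|D|d$. □

### B.3 Soundness, completeness and cost

*Proof of correctness in Theorem 3.1.* We show by induction on the number of leaves that EXPAND returns a tree computing $F$.

If $D=\emptyset$, then there are no reserves, by Lemma B.1. All internal nodes are therefore AND nodes, and line 5 is correct.

Otherwise Lemmas B.3 and B.4 give the active tree and the cuts $C_g$. The set $W_g$ contains all leaves of $g$ and avoids the cut of every other reserve. Equation (1) thus gives
$$F((M-x)\cup S)=g(S)\qquad\text{for }S\subseteq W_g\text{ and }x\in I_g.$$
Hence the function $G$ in line 10 is $g^*$. It has a reduced tree with fewer leaves and width at most $d$, and $C_g$ is one of its selections. By induction, line 11 attaches a tree computing $g$. The returned tree therefore computes $F$.

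In the outermost call, the selections of the returned tree are the minimal blankets. This proves both soundness and completeness. □

*Proof of Theorem 3.1(1).* An evaluation at any depth of the recursion costs one set test. The leaves of a call are partitioned into $M$ and the leaves of its reserves. Its set $D$ is the disjoint union of the selections passed to its immediate recursive calls. Summing over all calls gives
$$\sum|M|=R,\qquad\sum|D|\le R.$$
Lemmas B.1, B.3 and B.4 now give $O(R(\log N+d))$ tests. The first boundary costs $O(R\log N)$ more, by Lemma A.2. There are at most $R$ calls, and each performs polynomially many operations on subsets of $V$. □

*Proof of Theorem 3.1(2).* To find the first boundary $M$, start from $V$ and try to delete each series once. By Lemma A.1 this takes $N$ single-series tests. The result is minimal because supersets of blankets are blankets.

Every set evaluated within a recursive call, at any depth, contains $M-x$ for some $x$ in this first boundary. The same holds in line 3 of the outermost call. Each such evaluation takes one single-series test, by Lemma A.1. Likewise, a probe $\Phi(A,B)$ of the outermost call takes at most $|A|$ tests. Only the probes (3) and (4) of that call can have $|A|>2$. We treat them in turn.

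*Probes (3).* Before running the stack for $X_i\ne\emptyset$, we find $y^*\in D_i$ with $X_i\subseteq I_{y^*}$. Start with any $y\in D_i$ and scan $X_i$. Whenever the current $x$ is outside $I_y$, use (2) to replace $y$ by an element of $D_i$ whose scope contains $x$. Such an element exists by the definition of $X_i$. Each replacement raises the level, so the final $y$ is a suitable $y^*$. This costs $O(|X_i|\log N)$ tests.

Use the probes $\Phi(\{x_i,x\},\{y^*\})$ to separate the elements of $X_i$ with level $\lambda(y^*)$ from those with smaller level. The former all belong to the same sets $I_y$, for $y\in D_i$. It suffices to compare one of them with each $y\in D_i$.

Run the stack on $D_i$ and the remaining elements of $X_i$. Every set $A$ that now occurs in (3) satisfies $\Phi(A+x_i,\{y^*\})=1$. Adding $y^*$ to the probed set therefore gives a known blanket, and one single-series test suffices.

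*Probes (4).* Fix a scope $I=I_{y_0}$ with $|I|\ge2$, and fix the representative $x$ of one of its parts. Evaluate $\Phi(\{x,x'\},\{y_0\})$ for the representatives $x'$ of the other parts. Over all distinct scopes, this adds at most $2p$ probes, each costing at most two tests.

If one answer is 0, then $v(y_0)$ is proper and the corresponding $x,x'$ lie under different children of it. For every $y$ with $I_y=I$, the probe $\Phi(\{x,x'\},\{y\})$ then has the same value as (4), and we use it instead.

If all answers are 1, then $v(y_0)$ is an OR node, so $\Phi(I,\{y_0\})=1$. Adding $y_0$ to the set probed in (4) gives a known blanket, and again one test suffices.

Every evaluation now costs at most two single-series tests, and the additional work is $O(R\log N)$. □

*Proof of Theorem 3.1(3).* Under Interchangeability, $D_i$ is the class of $x_i$ with $x_i$ removed. Put $n_i=|D_i|$ and $n=\sum_i n_i\le N$. The first boundary costs $O(N)$ tests in either implementation. By Lemma A.2 and concavity, lines 1–4 cost
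$$O\Big(s+\sum_i n_i\log\frac{2N}{n_i}\Big)=O\Big(s+n\log\frac{2Ns}{n}\Big)=O(N\log 2s),$$
where terms with $n_i=0$ or $n=0$ are zero.

Computing $\pi$ costs $O(s\log 2s)$. All scopes $I_y$ are singletons, so all sets $X_i$ are empty and line 7 costs $n$ tests. Each recursive call receives the AND of some $D_i$ and returns at line 5 after $O(n_i)$ tests. The total is $O(N\log 2s)$. □

### B.4 Lower bounds

**Lemma B.5 (Realization).** *Let $F:2^V\to\{0,1\}$ be monotone and nonconstant. There is a stationary process with $L=1$ that satisfies Composition and whose blankets are the sets with $F=1$. For this process, every conditional independence test between disjoint subsets of $V\cup\{T\}$ can be answered with at most one evaluation of $F$, by a rule that does not depend on $F$.*

*Proof.* We use independent fair coins of two kinds.

- For every $Z\subseteq V$ with $F(Z)=0$, one coin is held by $T$ and by every series outside $Z$.
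- For every pair of series in $V$, one coin is held by just those two series.

Each variable is an integer encoding the values of the coins it holds. Draw fresh coins at each time, and let $T_t$ use the coins of time $t-1$. The resulting process is stationary.

A statement $A\perp B\mid Z$ holds exactly when every coin held in both $A$ and $B$ is also held in $Z$. This criterion implies Composition.

Now let $A,B,Z\subseteq V\cup\{T\}$ be disjoint, with $A,B$ nonempty. If both $A$ and $B$ meet $V$, a coin of the second kind makes them dependent given $Z$. Otherwise we may take $A=\{T\}$. If $F(Z)=0$, the coin indexed by $Z$ makes $T$ and $B$ dependent given $Z$. If $F(Z)=1$, then $Z$ lies in no false set, so it holds every coin of $T$. Thus $T\perp B\mid Z$ exactly when $F(Z)=1$, which proves the remaining claims. □

*Proof of Theorem 3.2.* Suppose that the algorithm uses at most $q$ tests. For any finite family of instances, averaging lets us fix its random choices so that it is correct on at least $2/3$ of them. In particular, $K$ instances with distinct families of boundaries force
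$$2^q\ge 2K/3. \tag{5}$$
Unless stated otherwise, we realize the instances by Lemma B.5.

*The term $R\log N$.* Put $r=\lfloor R/2\rfloor$, and consider ORs of $r$ disjoint ANDs of two series. These trees have width zero. Their number is
$$\frac{N!}{(N-2r)!\,2^r r!}\ \ge\ \frac{(N/e)^{2r}}{(2r)^r}\ \ge\ (N/e^2)^r.$$
By (5), $q=\Omega(R\log N)$ once $N$ exceeds an absolute constant. For smaller $N$, it suffices that at least one test is needed.

*The term $Rd$.* For $d\le4$, the previous bound already gives this term. Let $d\ge5$, and fix $b=\lfloor R/d\rfloor$ disjoint blocks of $d$ series. Hide one pair in each block. With $h=\binom d2$, there are $h^b$ choices.

Represent each block by a node of quota 2. Its children are the OR of the hidden pair and the other $d-2$ series. Join the blocks by an OR node if $b>1$. The tree has at most $R$ leaves and width $d-1$. A set $S$ is false exactly when its intersection with every block either has at most one element or equals the hidden pair.

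We simulate evaluations of $F$ by *guesses*, each asking whether a given pair is the hidden pair of its block. A block is *solved* once a right guess has been made in it. If $S$ has at least three elements in some block, or a wrong pair in a solved block, the answer is true. Otherwise, guess its pairs in the unsolved blocks in a fixed order, stopping at the first wrong guess. This determines $F(S)$ with at most one wrong guess. When the algorithm stops, guess the pair specified by its output in every block that is still unsolved.

On an instance where the algorithm is correct, the sequence of outcomes has exactly $b$ right guesses, ends with a right guess, and has at most $q$ wrong guesses. Each guess is determined by the earlier outcomes, so this sequence determines the instance. There are $\binom{q+b}{b}$ such sequences. Hence
$$\frac23h^b\le\binom{q+b}{b}\le\Big(\frac{e(q+b)}b\Big)^b,$$
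and therefore
$$q\ge b\Big(\frac{2h}{3e}-1\Big)=\Omega(bd^2)=\Omega(Rd).$$
Together with the previous bound, this proves part 1.

*The term $N$.* Let the $N$ series be independent sequences of fair coins, and let $T_t=X^j_{t-1}$ for an unknown $j$. Composition holds by the coin criterion above, and the tree is a single leaf. A single-series test reports dependence exactly when the tested series is $X^j$. A deterministic algorithm with $q$ tests is therefore correct for at most $q+1$ values of $j$. Thus $q+1\ge2N/3$, which together with part 1 proves part 2.

*Interchangeability.* Fix one series in each of $s$ classes, and assign the other $N-s$ series to classes arbitrarily. This gives $s^{N-s}$ distinct product families. For $2\le s\le N/2$, inequality (5) yields $q=\Omega(N\log s)$. □
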